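# Mean versus maximal secrecy on arbitrarily varying wiretap channels: sharp bounds for Rényi leakage and secrecy exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wiese, Nötzel and Boche proved that a finite arbitrarily varying wiretap channel (AVWC) has the same secrecy capacity whether the leaked mutual information must vanish on average over the correlated randomness or for each of its realizations. We determine how far this equivalence extends. Let the leakage be measured by Sibson's information of order $\alpha\in[1,\infty]$, and require it to be $o(2^{-nE})$ at blocklength $n$. Then every finite AVWC satisfies
$$\frac{C^{\rm mean}-E}{2-1/\alpha}\le C^{\max}\le C^{\rm mean},$$
and a family of finite frequency-hopping channels comes arbitrarily close to the lower bound. Hence the two capacities agree for all AVWCs if and only if $\alpha=1$ and $E=0$. For vanishing maximal leakage ($\alpha=\infty$, $E=0$), the worst-case loss is exactly a factor of two. Correlated randomness of rate $(1-1/\alpha)C^{\rm mean}+E$ always suffices to attain $C^{\rm mean}$, and this rate is optimal in the worst case.

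## I. Introduction

An arbitrarily varying wiretap channel connects a sender to a receiver and to an eavesdropper, while a jammer selects a state for every channel use. Sender and receiver may choose their code by a shared random variable $G$. The eavesdropper knows $G$, and the jammer does not. Let $M$ be the uniformly distributed message and $Z_{s^n}(\gamma)$ the eavesdropper's output under the state sequence $s^n$ and the code $\gamma$. One can require either
$$\max_{s^n} I(M\wedge Z_{s^n}(G),G)\qquad\text{or}\qquad \max_{s^n}\max_\gamma I(M\wedge Z_{s^n}(\gamma))\tag{1}$$
to be small. These are the *mean* and the *maximal* secrecy criterion. The second keeps the message secret even if $G$ becomes known to the jammer.

The mean criterion was studied in [2], [3]. Wiese, Nötzel and Boche [1, Theorem 6] showed that both criteria give the same capacity. Their converse uses a result of Boche and Schaefer [4] by which finitely many values of $G$ suffice for any fixed error and leakage.

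Later results point in the same direction. Correlated randomness can be removed without loss when the main channel is not symmetrizable [5]. For type-constrained states, Goldfeld, Cuff and Permuter [6] obtain the capacity with semantic security for every realization of $G$. Boche, Cai, Chen and Geitz [7] show that the strong and semantic secrecy capacities of every finite AVWC agree. Their counterexample for more general channels uses doubly exponentially many jamming strategies. Seed recycling likewise removes the public seed of a modular wiretap code at no cost in rate [8], [9].

It is therefore natural to ask whether the two criteria in (1) remain equivalent under finer secrecy requirements. Two such requirements are standard. One prescribes an exponent $E$ for the decay of the leakage [10]. The other replaces mutual information by a Rényi information [11], [12]. We use Sibson's information $I_\alpha$ [13], [14], which increases from mutual information at $\alpha=1$ to the *maximal leakage* of Issa, Wagner and Kamath [15] at $\alpha=\infty$. The word "maximal" in that name is unrelated to the maximum over $\gamma$ in (1).

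Our main result is that the equivalence fails for every $(\alpha,E)\ne(1,0)$, and we find the largest possible loss. To our knowledge, no separation of the two capacities was known. The examples have finite alphabets and finitely many states, and their main channel does not depend on the state. We also show that even for $(\alpha,E)=(1,0)$ the equivalence is not uniform in the channel. At a fixed blocklength, maximal secrecy can cost about $\log\log|\mathcal S|$ message bits, where $\mathcal S$ is the state set.

The general bound comes from a conversion of mean secrecy codes into maximal secrecy codes. We sample realizations of $G$ as in Ahlswede's elimination technique [16] and let the sender choose among them privately. The receiver tries all of them and discards wrong candidates by means of random labels. This last step is related to Langberg's use of hashing to prune a decoding list [17].

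The main work is the converse. In our example the sender uses one of many frequency bands, the other bands carry noise, and the jammer determines which band the eavesdropper hears. Heuristically, a receiver without correlated randomness must identify both the message and the hopping sequence. With $J$ messages, $K$ hopping sequences and channel capacity $c$, this requires $JK\lesssim 2^{nc}$. The jammer guesses the sequence with probability $1/K$, which causes a leakage of about $J^{1-1/\alpha}/K$.

A proof must also cover codes whose hopping sequence cannot be decoded. We use an orthogonal decomposition of the receiver's likelihood, of the Efron–Stein type [18], indexed by partial hopping sequences. Improbable partial sequences are controlled by a second moment estimate of the kind used for planted models, for example in [19]. Each probable one gives the jammer an attack. Related trade-offs are known between key rate and *error* exponent [20] and for the seed length of extractors [21].

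*Paper outline:* Section II fixes the notation. Section III states the main results, and Section IV discusses their consequences. Section V introduces the frequency-hopping channel. Sections VI and VII contain the achievability proofs, and Section VIII contains the converses. Section IX concludes. Two short proofs are given in the appendices.

## II. Notation and Basic Definitions

All alphabets are finite, and $\log$ has base 2. We write $[k]=\{1,\dots,k\}$ and $x^+=\max\{x,0\}$. For a signed measure $\mu$ we put $\|\mu\|=\sum_a|\mu(a)|$. We use Pinsker's inequality in the form $\|P-Q\|^2\le 2D(P\|Q)$.

Throughout,
$$\alpha\in[1,\infty],\qquad \beta:=1-1/\alpha\in[0,1].$$
Let $M$ be uniform on $[J]$ and let $Z$ be a random variable. For $\alpha>1$ put
$$m_\alpha(z):=\Bigl(\frac1J\sum_j P_{Z|M}(z|j)^\alpha\Bigr)^{1/\alpha},\qquad I_\alpha(M\wedge Z):=\frac1\beta\log\sum_z m_\alpha(z),$$
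where $m_\infty(z)=\max_jP_{Z|M}(z|j)$. Let $I_1=I$ be mutual information. Then $I_\alpha$ is nondecreasing in $\alpha$ [14]. Note that $2^{I_\infty}/J$ is the optimal probability of guessing $M$ from $Z$.

It is convenient to work with
$$\Lambda_1:=I,\qquad \Lambda_\alpha:=2^{\beta I_\alpha}-1=\sum_zm_\alpha(z)-1\quad(\alpha>1).$$
For fixed $\alpha$ and $E\ge0$, the conditions $2^{nE}I_\alpha\to0$ and $2^{nE}\Lambda_\alpha\to0$ are equivalent. The following facts are proved in Appendix A.

**Lemma 1.**

1. $\Lambda_\alpha(M\wedge Z)$ does not increase when $Z$ is passed through a channel.
2. If $G$ is independent of $M$, then $\Lambda_\alpha(M\wedge Z,G)=\sum_\gamma P_G(\gamma)\Lambda_\alpha(M\wedge Z\mid G=\gamma)$.
3. $0\le\Lambda_\alpha\le J^\beta\log(2J)$.
4. $\Lambda_1\le2\Lambda_\alpha/\beta$ for $\alpha>1$, and $\Lambda_\alpha\le2\Lambda_\infty$ for every $\alpha$.
5. Let $j_1,\dots,j_{J'}$ be independent and uniform on $[J]$. Let $\Lambda'_\alpha$ be the leakage of a uniform message on $[J']$ through the channel $m\mapsto P_{Z|M}(\cdot|j_m)$. Then $\mathbb E\Lambda'_\alpha\le\Lambda_\alpha(M\wedge Z)$.

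## III. Arbitrarily Varying Wiretap Channels

An AVWC consists of stochastic matrices $W_s:\mathcal A\to\mathcal P(\mathcal B)$ to the receiver and $V_s:\mathcal A\to\mathcal P(\mathcal C)$ to the eavesdropper, indexed by a finite set $\mathcal S$. A state sequence $s^n$ selects the product channels $W_{s_1}\otimes\dots\otimes W_{s_n}$ and $V_{s_1}\otimes\dots\otimes V_{s_n}$.

An *uncorrelated $(n,J)$-code* consists of input distributions $P_1,\dots,P_J$ on $\mathcal A^n$ and a decoder $\phi:\mathcal B^n\to[J]$. A *correlated random $(n,J)$-code* $\mathcal K$ is a finite family of such codes $(P_1^\gamma,\dots,P_J^\gamma,\phi^\gamma)$, together with a random index $G$ independent of the uniform message $M$. Its error $e(\mathcal K)$ is the decoding error probability, averaged over $M$ and $G$ and maximized over $s^n$. Its leakages are
$$\Lambda^{\rm mean}_\alpha(\mathcal K):=\max_{s^n}\sum_\gamma P_G(\gamma)\Lambda_\alpha(M\wedge Z_{s^n}(\gamma)),$$
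$$\Lambda^{\max}_\alpha(\mathcal K):=\max_{s^n}\max_{\gamma\in\operatorname{supp}G}\Lambda_\alpha(M\wedge Z_{s^n}(\gamma)).$$
By Lemma 1-2), the first is the leakage to an eavesdropper who observes both its channel output and $G$.

**Definition 2.** Let $E\ge0$. The capacity $C^{\rm mean}_\alpha(E)$ is the supremum of all $R\ge0$ for which there are correlated random $(n,J_n)$-codes $\mathcal K_n$ with
$$\liminf_{n\to\infty}\frac1n\log J_n\ge R,\qquad e(\mathcal K_n)\to0,\qquad 2^{nE}\Lambda_\alpha^{\rm mean}(\mathcal K_n)\to0.$$
The capacity $C^{\max}_\alpha(E)$ is defined with $\Lambda^{\max}_\alpha$ in place of $\Lambda_\alpha^{\rm mean}$. For $\rho\ge0$, the capacity $C_\alpha^{\rm mean}(E,\rho)$ is defined like $C_\alpha^{\rm mean}(E)$, with the additional condition $\limsup_n\frac1n\log|\operatorname{supp}G_n|\le\rho$.

The two capacities of [1] are $C_1^{\rm mean}(0)$ and $C_1^{\max}(0)$.

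**Theorem 3.** For every AVWC, every $\alpha\in[1,\infty]$ and all $E,\rho\ge0$,
$$\frac{C_\alpha^{\rm mean}(E)-E}{1+\beta}\le C_\alpha^{\max}(E)\le C_\alpha^{\rm mean}(E)\tag{2}$$
and
$$C_\alpha^{\rm mean}(E,\rho)\ge\min\Bigl\{C_\alpha^{\rm mean}(E),\ \frac{C_\alpha^{\rm mean}(E)+\rho-E}{1+\beta}\Bigr\}.\tag{3}$$

**Theorem 4.** Let $c,\varepsilon,E_0>0$. There is an AVWC, whose main channel is state-independent and has Shannon capacity $c$, with the following properties. For all $\alpha\in[1,\infty]$, $E\in[0,E_0]$ and $\rho\ge0$,
$$c-\varepsilon\le C_\alpha^{\rm mean}(E)\le c,\tag{4}$$
$$\Bigl|C_\alpha^{\max}(E)-\frac{(c-E)^+}{1+\beta}\Bigr|\le\varepsilon,\tag{5}$$
$$\Bigl|C_\alpha^{\rm mean}(E,\rho)-\min\Bigl\{c,\frac{(c+\rho-E)^+}{1+\beta}\Bigr\}\Bigr|\le\varepsilon.\tag{6}$$
Moreover, $C_\alpha^{\max}(E)=0$ for every $E\ge c$.

**Remark 5.**

1. Theorem 4 shows that the lower bounds in (2) and (3) are best possible. The upper bound in (2) is attained, for example, when the eavesdropper's output is constant.
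2. For $\alpha>1$ one could instead average $I_\alpha(M\wedge Z_{s^n}(\gamma))$ over $\gamma$. By Jensen's inequality this requirement is weaker than our mean criterion. So (4), and with it the separation, holds for that version as well.

## IV. Discussion of Theorems 3 and 4

### A. Mean vs. maximal secrecy

**Corollary 1.** Fix $\alpha$ and $E$. The equality $C_\alpha^{\max}(E)=C_\alpha^{\rm mean}(E)$ holds for all AVWCs if and only if $\alpha=1$ and $E=0$. Furthermore,
$$\inf\frac{C_\alpha^{\max}(0)}{C_\alpha^{\rm mean}(0)}=\frac1{2-1/\alpha},\qquad \sup\bigl(C_1^{\rm mean}(E)-C_1^{\max}(E)\bigr)=E.$$
The supremum is over all AVWCs, and the infimum is over those with $C_\alpha^{\rm mean}(0)>0$.

*Proof.* Inequality (2) gives the "if" part and one direction of each identity. If $(\alpha,E)\neq(1,0)$, then $(1-E)^+/(1+\beta)<1$. Theorem 4 with $c=1$ and $\varepsilon\to0$ therefore gives the "only if" part and the infimum. For the supremum with $E>0$, take $c=E$. ∎

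The last choice is worth stating separately. For every $E>0$ there is a channel on which mean secrecy allows a rate close to $E$ with mutual information $o(2^{-nE})$, while maximal secrecy with the same exponent allows no positive rate.

### B. The amount of correlated randomness

By (3), correlated randomness of rate
$$\rho^*=\beta\,C_\alpha^{\rm mean}(E)+E$$
always suffices to attain $C_\alpha^{\rm mean}(E)$. By (4) and (6), the channels of Theorem 4 need a rate of at least $\rho^*-O(\varepsilon)$. Thus for $(\alpha,E)\ne(1,0)$, the number of values of $G$ must in general grow exponentially with $n$.

In particular, the reduction to finitely many values in [4] and [1, Lemma 8] has no analogue for $I_\alpha(M\wedge Z,G)$ with $\alpha>1$. This remains true for small fixed error and leakage, see Remark 11.

The dichotomy between uncorrelated and correlated random coding [5] fails as well. If the main channel is state-independent, then $C_\alpha^{\max}(E)$ equals the uncorrelated coding capacity, because one can keep the realization $\gamma$ with the smallest error. For $\alpha>1$, $E=0$ and small $\varepsilon$, Theorem 4 places this capacity strictly between $0$ and $C_\alpha^{\rm mean}(0)$.

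### C. Finite blocklength

The next result uses exactly the two criteria in (1). It shows that their equivalence is not uniform in the channel.

**Theorem 6.** For all integers $n\ge2$ and $d\ge1$ there is an AVWC, depending on $n$ and $d$, with $|\mathcal S|=\binom{400nd}{d}$ and the following properties.

1. There is a correlated random $(n,2^n)$-code with $e=0$ and $\Lambda_1^{\rm mean}=1/400$.
2. The largest size $J^*$ of a correlated random code of blocklength $n$ with $e\le1/10$ and $\Lambda_1^{\max}\le1/100$ satisfies
$$\log J^*=(n-\log\log|\mathcal S|)^++O(\log n),$$
with an absolute implied constant. If $d\ge2^{n+4}$, then $J^*=1$.

The proof is in Appendix B.

## V. The Frequency-Hopping Wiretap Channel

Fix a prime power $q$, integers $1\le d\le N$ and a number $p\in(0,1]$. An input is a pair $(f,x)\in[N]\times\mathbb F_q$, consisting of a band $f$ and a symbol $x$.

- With probability $1-p$, the receiver obtains an erasure. Otherwise it obtains $y\in\mathbb F_q^N$, where $y_f=x$ and the other entries are independent and uniform. The receiver is not told $f$.
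- A state is a $d$-element set $s\subset[N]$. The eavesdropper obtains $(f,x)$ if $f\in s$, and $(f,?)$ otherwise.

Thus the eavesdropper always learns the band, but learns the symbol only if the band is monitored.

The main channel is state-independent and has Shannon capacity
$$c:=p\log q.$$
Indeed, using one fixed band gives a $q$-ary erasure channel. Conversely, consider the output distribution which is an erasure with probability $1-p$ and uniform otherwise. Every conditional output distribution has divergence $p\log q$ from it.

**Theorem 7.** Let $d=1$. For all $\alpha\in[1,\infty]$, $E,\rho\ge0$ and $\sigma\in(0,1]$,
$$c-\sigma E-\log\bigl(1+(q-1)N^{-\sigma}\bigr)\le C_\alpha^{\rm mean}(E)\le c.\tag{7}$$
Furthermore, $C_\alpha^{\max}(E)\le\bar R(0)$ and $C_\alpha^{\rm mean}(E,\rho)\le\bar R(\rho)$, where
$$\bar R(\rho):=\Bigl(\min\Bigl\{c+\rho-E,\ \frac{c+\rho-E+p\log3}{1+\beta}\Bigr\}\Bigr)^+.\tag{8}$$

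The bound (8) does not depend on the number of bands. The separation already occurs at moderate sizes: $q=N=16$ and $p=\sigma=1$ give
$$C_\infty^{\max}(0)\le\tfrac12\log48<2.80,\qquad C_\infty^{\rm mean}(0)\ge4-\log\tfrac{31}{16}>3.04.$$

*Proof of Theorem 4 from Theorems 3 and 7.* Choose $q$ so large that $p:=c/\log q$ satisfies $p\le1$ and $p\log3\le\varepsilon$. Choose $\sigma\in(0,1]$ with $\sigma E_0\le\varepsilon/2$. Then choose $N$ with $\log(1+(q-1)N^{-\sigma})\le\varepsilon/2$.

Now (7) gives (4). Inserting (4) into Theorem 3 gives the lower estimates in (5) and (6). The upper estimates and the last assertion follow from (8) and from $C^{\rm mean}_\alpha(E,\rho)\le c$. ∎

## VI. Achievability Part of the Proof of Theorem 7

We combine coset coding [22] with a uniformly random hopping sequence. The parameter $\sigma$ enters as in Gallager's expurgation argument [23].

We may assume that the left-hand side of (7) is positive. Choose $R_1,R_2>0$ with
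$$R_2>\sigma E+\log\bigl(1+(q-1)N^{-\sigma}\bigr),\qquad R_1+R_2<c.\tag{9}$$
Put $k_i=\lceil nR_i/\log q\rceil$, and let $H_i$ be a $k_i\times n$ matrix over $\mathbb F_q$ for $i=1,2$.

The correlated randomness is a uniform sequence $F\in[N]^n$. To send $m\in\mathbb F_q^{k_1}$, the sender privately draws a uniform $r\in\mathbb F_q^{k_2}$ and forms $X=mH_1+rH_2$. It transmits $(F_i,X_i)$ at time $i$.

*Reliability.* Knowing $F$, the receiver learns $X_i$ for all $i$ in the set $T$ of unerased positions. It solves these equations for $(m,r)$. If $H_1,H_2$ are independent and uniform, each wrong pair is a solution with probability $q^{-|T|}$. The expected error is therefore at most
$$\varepsilon_n:=\mathbb E\min\{1,q^{k_1+k_2-|T|}\}.$$
This tends to zero by (9) and the law of large numbers.

*Secrecy.* Fix $s^n$ and let $U=\{i:F_i\in s_i\}$. Each position belongs to $U$ independently with probability $1/N$. Given $F$, the eavesdropper sees $X_U$.

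Let $k_U$ be the rank of the columns of $H_2$ indexed by $U$. For every message, $X_U$ is uniform on a set of size $q^{k_U}$. Hence, given $F$,
$$\Lambda_\infty\le q^{|U|-k_U}-1=\bigl|\{v\ne0:\ H_2v=0,\ \operatorname{supp}v\subset U\}\bigr|.$$
Averaging over $F$ gives a bound that does not depend on $s^n$:
$$\Lambda_\infty^{\rm mean}\le\Psi:=\sum_{v\ne0:\,H_2v=0}N^{-|\operatorname{supp}v|}.$$
Since $(\sum a_i)^\sigma\le\sum a_i^\sigma$ for nonnegative $a_i$, a uniform $H_2$ satisfies
$$\mathbb E\Psi^\sigma\le q^{-k_2}\bigl(1+(q-1)N^{-\sigma}\bigr)^n=:\psi_n.$$

*Synthesis.* By Markov's inequality, some pair $H_1,H_2$ has error at most $3\varepsilon_n$ and $\Psi^\sigma\le3\psi_n$. For this pair, Lemma 1-4) and (9) give
$$2^{nE}\Lambda_\alpha^{\rm mean}\le2\bigl(3\cdot2^{n\sigma E}\psi_n\bigr)^{1/\sigma}\to0.$$
So $R_1$ is achievable, which proves the lower bound in (7). ∎

## VII. Proof of Theorem 3

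The following conversion works at every blocklength. Its proof does not use the product form of the channel.

**Lemma 8.** Let $\mathcal K$ be a correlated random $(n,J)$-code for an AVWC, and let $J',K,L$ be positive integers. Put
$$b=(J')^\beta\log(2J'),\qquad \theta=\ln(4L|\mathcal S|^n).$$
There is a correlated random $(n,J')$-code $\mathcal K'$, whose correlated randomness is uniform on $[L]$, such that
$$e(\mathcal K')\le2e(\mathcal K)+\frac{2KJ'}J+\frac\theta L,\tag{10}$$
$$\Lambda_\alpha^{\rm mean}(\mathcal K')\le2\Lambda_\alpha^{\rm mean}(\mathcal K)+\frac{b\theta}{KL},\tag{11}$$
$$\Lambda_\alpha^{\max}(\mathcal K')\le2\Lambda_\alpha^{\rm mean}(\mathcal K)+\frac{b\theta}{K}.\tag{12}$$

*Proof.* We first record a Chernoff bound. Let $\xi_1,\dots,\xi_k\in[0,a]$ be independent with means at most $\mu$. Since $\mathrm e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\,\mathrm e^{\xi_i/a}\le \mathrm e^{2\mu/a}$. Markov's inequality gives
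$$\mathbb P\Bigl[\frac1k\sum_i\xi_i>2\mu+\frac{a\theta}k\Bigr]\le\mathrm e^{-\theta}.\tag{13}$$

*Construction.* For $l\in[L]$, $k\in[K]$ and $m\in[J']$, draw indices $\gamma_{lk}\sim P_G$ and uniform labels $j_{lkm}\in[J]$, all independently. The $l$-th uncorrelated code works as follows.

- To send $m$, the sender privately chooses a uniform $k\in[K]$. It transmits the message $j_{lkm}$ with the encoder of index $\gamma_{lk}$.
- On receiving $y^n$, the decoder looks for the pairs $(k,m)$ with $\phi^{\gamma_{lk}}(y^n)=j_{lkm}$. If there is exactly one, it outputs its second component. Otherwise it outputs $1$.

*Reliability.* Let $e_l(s^n)$ be the error of the $l$-th code under $s^n$. Suppose that $(k,m)$ is used. The pair $(\gamma_{lk},j_{lkm})$ is distributed like $(G,M)$, so $(k,m)$ fails the decoder's test with probability at most $e(\mathcal K)$.

For any other pair $(k',m')$, the label $j_{lk'm'}$ is independent of $\gamma_{lk'}$ and the channel output jointly. That pair therefore passes the test with probability $1/J$. Hence
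$$\mathbb E\,e_l(s^n)\le e(\mathcal K)+KJ'/J.$$
The variables $e_l(s^n)$, $l\in[L]$, are independent.

*Secrecy.* Let $\xi_{lk}(s^n)$ be the leakage $\Lambda_\alpha$ of the encoder $m\mapsto P^{\gamma_{lk}}_{j_{lkm}}$ under $s^n$. For fixed $s^n$, these $KL$ variables are independent. They lie in $[0,b]$ by Lemma 1-3), and their means are at most $\Lambda_\alpha^{\rm mean}(\mathcal K)$ by Lemma 1-5). Revealing $k$ to the eavesdropper and applying Lemma 1-1) and 1-2) shows that the $l$-th code leaks at most $\frac1K\sum_k\xi_{lk}(s^n)$.

*Synthesis.* For each $s^n$, apply (13) to the following $L+2$ averages:

- the average of the $e_l(s^n)$;
- the average of all $\xi_{lk}(s^n)$;
- for each $l$, the average of $\xi_{lk}(s^n)$ over $k$.

The total probability of the exceptional events is at most $(L+2)|\mathcal S|^n\mathrm e^{-\theta}\le3/4$. Any realization outside them satisfies (10)–(12). ∎

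We now prove Theorem 3. The upper bound in (2) is immediate. Let $R$ be achieved by codes $\mathcal K_n$ as in the definition of $C_\alpha^{\rm mean}(E)$, and let
$$0<R'<\min\Bigl\{R,\frac{R+\rho-E}{1+\beta}\Bigr\}.$$
Then there is a $\kappa$ with
$$(\beta R'+E-\rho)^+<\kappa<R-R'.$$
Apply Lemma 8 to $\mathcal K_n$ with
$$J'=\lceil2^{nR'}\rceil,\qquad K=\lceil2^{n\kappa}\rceil,\qquad L=n^2\lceil2^{n\rho}\rceil.$$
Here $\theta=O(n)$ and $b=2^{n\beta R'+o(n)}$. The right-hand side of (10) tends to zero, and that of (11) is $o(2^{-nE})$. Thus $C_\alpha^{\rm mean}(E,\rho)\ge R'$, which proves (3).

If $\rho=0$, then $\kappa>\beta R'+E$, so the right-hand side of (12) is also $o(2^{-nE})$. This proves the lower bound in (2). ∎

## VIII. The Converses

Throughout this section the channel is that of Section V. The upper bound in (7) follows by selecting the realization of $G$ with the smallest error and applying the converse to Shannon's coding theorem.

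The other bounds follow from the next lemma. For a correlated random code put
$$\Lambda_\alpha^*:=\min\bigl\{\Lambda_\alpha^{\max},\ |\operatorname{supp}G|\,\Lambda_\alpha^{\rm mean}\bigr\}.$$
Let $\eta_n(t)$ be the probability that more than $t$ of the $n$ receiver outputs are unerased.

**Lemma 9.** For every correlated random $(n,J)$-code, all $t\ge0$, $\tau>0$ and $\alpha>1$,
$$1-e\le\eta_n(t)+\sqrt{\Lambda_1^{\rm mean}}+\frac1J+\sqrt{\frac{2q^t\Lambda_1^*}J},\tag{14}$$
$$1-e\le\eta_n(t)+\sqrt{\Lambda_1^{\rm mean}}+\sqrt{\frac{\tau q^t}J}+\frac{3^t}{J^\beta}\Bigl(1+\frac{\Lambda_\alpha^*}\tau\Bigr),\tag{15}$$
$$1-e\le2\sqrt{\Lambda_1^{\max}}+\frac1J+\sqrt{\frac{q^n}{dJ}}.\tag{16}$$

The proof occupies Subsections A–E.

### A. Decomposition of the receiver's likelihood

First fix an uncorrelated code. Write its input as $(F,X)\in[N]^n\times\mathbb F_q^n$. Let $P_j$ be the input distribution for message $j$, and put $P=\frac1J\sum_jP_j$. We use the same letters for marginal and conditional distributions. Define
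$$\delta_0:=I(M\wedge F),\qquad\delta_\alpha:=\max_{s^n}\Lambda_\alpha(M\wedge Z_{s^n})\quad(\alpha\ge1).$$
Note that $F$ is a function of $Z_{s^n}$ for every $s^n$.

Condition on the set $T$ of unerased positions, which is independent of $(M,F,X)$. The receiver's observation is then a table $y\in\mathbb F_q^{T\times[N]}$. The decoder partitions the tables into sets $\mathcal D_1,\dots,\mathcal D_J$. Inner products and the norms $\|\cdot\|_{L^1}$, $\|\cdot\|_{L^2}$ refer to the uniform distribution $u$ on tables. For functions $g_1,\dots,g_J$ on tables, put
$$\mathsf S(g_j):=\frac1J\sum_j\langle\mathbb 1_{\mathcal D_j},g_j\rangle.$$

For a signed measure $\mu$ on inputs, define
$$\Phi\mu(y):=\sum_{f,x}\mu(f,x)\prod_{i\in T}q\,\mathbb 1\{y_{i,f_i}=x_i\}.$$
This is the density, with respect to $u$, of the output measure induced by $\mu$. The map $\Phi$ preserves positivity and total mass. The probability of correct decoding given $T$ is $\mathsf S(\Phi P_j)$.

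A *pattern* is a map $\pi:A\to[N]$ with $A\subset T$. We write $|\pi|=|A|$, and $f\supset\pi$ if the sequence $f$ agrees with $\pi$ on $A$. Put $P(\pi)=P[F\supset\pi]$. Since the patterns with a given domain have total probability one,
$$\sum_\pi a^{|\pi|}P(\pi)=(1+a)^{|T|}\qquad(a>0).\tag{17}$$
For $x_A\in\mathbb F_q^A$ define
$$\mu_\pi(x_A):=\mu[F\supset\pi,\ X_A=x_A],$$
$$h_{\pi,x_A}(y):=\prod_{i\in A}\bigl(q\,\mathbb 1\{y_{i,\pi(i)}=x_i\}-1\bigr),$$
$$\Phi_\pi\mu:=\sum_{x_A}\mu_\pi(x_A)\,h_{\pi,x_A}.$$
Expanding the product in the definition of $\Phi$ gives $\Phi=\sum_\pi\Phi_\pi$.

Under $u$, the factors of $h_{\pi,x_A}$ are independent. Each has mean zero, second moment $q-1$ and absolute mean $2(1-1/q)$. Therefore
$$\|h_{\pi,x_A}\|_{L^2}^2=(q-1)^{|\pi|},\qquad\|h_{\pi,x_A}\|_{L^1}\le2^{|\pi|}.\tag{18}$$
If $\pi\ne\pi'$, some cell of the table belongs to exactly one of the two patterns. That cell contributes an independent factor of mean zero, so the ranges of $\Phi_\pi$ and $\Phi_{\pi'}$ are orthogonal.

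**Lemma 10.** Let $\Pi$ be a set of patterns and $\tau\ge0$. Suppose that the signed measures $\mu_1,\dots,\mu_J$ satisfy
$$\frac1J\sum_j\|(\mu_j)_\pi\|^2\le\tau P(\pi)\qquad\text{for all }\pi\in\Pi.$$
Then $\mathsf S\bigl(\sum_{\pi\in\Pi}\Phi_\pi\mu_j\bigr)\le\sqrt{\tau q^{|T|}/J}$.

*Proof.* Put $g_j=\sum_{\pi\in\Pi}\Phi_\pi\mu_j$. By (18), $\|\Phi_\pi\mu\|_{L^2}\le(q-1)^{|\pi|/2}\|\mu_\pi\|$. Orthogonality and (17) give
$$\frac1J\sum_j\|g_j\|_{L^2}^2\le\tau\sum_\pi(q-1)^{|\pi|}P(\pi)=\tau q^{|T|}.$$
Since $\frac1J\sum_ju(\mathcal D_j)=1/J$, the claim follows from the Cauchy–Schwarz inequality. ∎

The hopping sequence may depend slightly on the message. We control this dependence by truncation. Put
$$w_j(f):=\min\{P_j(f),P(f)\},\qquad\tilde P_j(f,x):=w_j(f)P_j(x|f),$$
where terms with $w_j(f)=0$ are zero. Then
$$0\le\tilde P_j\le P_j,\qquad\|(\tilde P_j)_\pi\|\le P(\pi).\tag{19}$$
The average mass removed is $\frac12\|P_{MF}-P_M\otimes P_F\|\le\sqrt{\delta_0}$. Hence
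$$\mathsf S(\Phi P_j)\le\sqrt{\delta_0}+\mathsf S(\Phi\tilde P_j).\tag{20}$$
We now bound the last term in three ways.

### B. The bound for mutual information

Put $\Delta_j(f,x):=w_j(f)\bigl(P_j(x|f)-P(x|f)\bigr)$. Then $\tilde P_j\le P+\Delta_j$ pointwise. Since the $\mathcal D_j$ form a partition,
$$\mathsf S(\Phi\tilde P_j)\le\frac1J+\mathsf S(\Phi\Delta_j).$$
Let $\pi$ be a pattern with domain $A$. The triangle inequality gives
$$\|(\Delta_j)_\pi\|\le\sum_{f\supset\pi}w_j(f)\,\|P_{X_A|M=j,F=f}-P_{X_A|F=f}\|.$$
Apply the Cauchy–Schwarz inequality, using $w_j(f)\le P(f)$ in one factor and $w_j(f)\le P_j(f)$ in the other. Pinsker's inequality then yields
$$\|(\Delta_j)_\pi\|^2\le2P(\pi)\sum_{f\supset\pi}P_j(f)\,D\bigl(P_{X_A|M=j,F=f}\,\big\|\,P_{X_A|F=f}\bigr).$$
Averaging over $j$,
$$\frac1J\sum_j\|(\Delta_j)_\pi\|^2\le2P(\pi)\sum_{f\supset\pi}P(f)\,I(M\wedge X_A\mid F=f).$$

Choose $s^n$ with $\pi(i)\in s_i$ for all $i\in A$. On the event $F\supset\pi$, the eavesdropper then sees $X_A$. So the last sum is at most
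$$I(M\wedge Z_{s^n}|F)\le I(M\wedge Z_{s^n})\le\delta_1.$$
Lemma 10, applied to all patterns with $\tau=2\delta_1$, gives
$$\mathsf S(\Phi\tilde P_j)\le\frac1J+\sqrt{\frac{2q^{|T|}\delta_1}J}.\tag{21}$$

### C. The bound for $\alpha>1$

Call a pattern *light* if $P(\pi)\le\tau$, and *heavy* otherwise. By (19) and Lemma 10, the light patterns together contribute at most $\sqrt{\tau q^{|T|}/J}$ to $\mathsf S(\Phi\tilde P_j)$.

Let $\pi$ be a heavy pattern with domain $A$. By (18), (19) and the disjointness of the $\mathcal D_j$,
$$\begin{aligned}\mathsf S(\Phi_\pi\tilde P_j)&\le\frac1J\sum_{x_A}\Bigl(\max_j(P_j)_\pi(x_A)\Bigr)\sum_j\langle\mathbb 1_{\mathcal D_j},|h_{\pi,x_A}|\rangle\\&\le\frac{2^{|\pi|}}J\sum_{x_A}\max_j(P_j)_\pi(x_A).\end{aligned}\tag{22}$$

Again choose $s^n$ with $\pi(i)\in s_i$ for all $i\in A$. Define $Z'=X_A$ if $F\supset\pi$, and $Z'=*$ otherwise. This is a function of $Z_{s^n}$, and $P_{Z'|M}(x_A|j)=(P_j)_\pi(x_A)$. Form the power means $m_\alpha$ for $Z'$. Lemma 1-1) and $m_\alpha(*)\ge P_{Z'}(*)=1-P(\pi)$ give
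$$\sum_{x_A}m_\alpha(x_A)\le1+\delta_\alpha-m_\alpha(*)\le P(\pi)+\delta_\alpha\le P(\pi)\Bigl(1+\frac{\delta_\alpha}\tau\Bigr).$$
Also $\max_j(P_j)_\pi(x_A)\le J^{1/\alpha}m_\alpha(x_A)$. So the right-hand side of (22) is at most
$$2^{|\pi|}P(\pi)\,J^{-\beta}\Bigl(1+\frac{\delta_\alpha}\tau\Bigr).$$
We sum over the heavy patterns, use (17), and add the contribution of the light patterns:
$$\mathsf S(\Phi\tilde P_j)\le\sqrt{\frac{\tau q^{|T|}}J}+\frac{3^{|T|}}{J^\beta}\Bigl(1+\frac{\delta_\alpha}\tau\Bigr).\tag{23}$$

### D. The bound for many monitored bands

Let $s_i$ consist of $d$ most probable values of $F_i$ under $P$. Call $\pi$ *covered* if $\pi(i)\in s_i$ throughout its domain. Every other pattern has $P(\pi)\le1/d$. By (19) and Lemma 10, the uncovered patterns contribute at most $\sqrt{q^{|T|}/(dJ)}$.

The sum $\Phi'$ of the $\Phi_\pi$ over the covered patterns is given by
$$\Phi'\mu(y)=\sum_{f,x}\mu(f,x)\prod_{i\in T:\,f_i\in s_i}q\,\mathbb 1\{y_{i,f_i}=x_i\}.$$
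It preserves positivity, so $\Phi'\tilde P_j\le\Phi'P_j$.

The eavesdropper can generate a table whose conditional density given $M=j$ is $\Phi'P_j$. It enters the symbols it has heard at times in $T$ into their cells and fills the other cells uniformly. Thus $\mathsf S(\Phi'P_j)$ is the success probability of a guess of $M$ from $Z_{s^n}$. By Pinsker's inequality this is at most $1/J+\sqrt{\delta_1}$. Hence
$$\mathsf S(\Phi\tilde P_j)\le\frac1J+\sqrt{\delta_1}+\sqrt{\frac{q^n}{dJ}}.\tag{24}$$

### E. Correlated random codes

Now let $\delta_0(\gamma)$ and $\delta_\alpha(\gamma)$ be the above quantities for the realization $\gamma$ of a correlated random code. Since the eavesdropper sees $F$ under every state sequence,
$$\mathbb E\,\delta_0(G)\le\Lambda_1^{\rm mean}.$$
For each $\gamma\in\operatorname{supp}G$ we have both $\delta_\alpha(\gamma)\le\Lambda_\alpha^{\max}$ and $P_G(\gamma)\delta_\alpha(\gamma)\le\Lambda_\alpha^{\rm mean}$. Hence
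$$\mathbb E\,\delta_\alpha(G)\le\Lambda_\alpha^*\qquad(\alpha\ge1).$$

The main channel has no state, so $1-e$ is the average of $\mathsf S(\Phi P_j)$ over $G$ and $T$. Insert (21), (23) or (24) into (20) and average, using the concavity of the square root. In the first two cases, bound the success probability by $1$ when $|T|>t$. This gives (14), (15) and (16), and proves Lemma 9. ∎

### F. Converse part of Theorem 7

Let $R>0$ be achievable either in the sense of $C_\alpha^{\rm mean}(E,\rho)$, or in the sense of $C_\alpha^{\max}(E)$, in which case we put $\rho=0$. By Lemma 1-4), in both cases
$$\Lambda_1^{\rm mean}\to0,\qquad\Lambda_1^*,\ \Lambda_\alpha^*\le2^{n(\rho-E)+o(n)}.$$
Fix $p'>p$ and take $t=np'$, so that $\eta_n(t)\to0$. The right-hand side of (14) cannot tend to zero. This forces
$$R\le p'\log q+\rho-E.\tag{25}$$

For $\alpha>1$, apply (15) with $\tau=Jq^{-t}/n$. It gives
$$1-o(1)\le\frac{3^t}{J^\beta}+\frac{n\,(3q)^t\,\Lambda_\alpha^*}{J^{1+\beta}}.$$
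So either $\beta R\le p'\log3$, or
$$(1+\beta)R\le p'\log q+p'\log3+\rho-E.\tag{26}$$
In the first case, adding (25) gives (26) as well. For $\alpha=1$, (26) follows directly from (25). Letting $p'\downarrow p$ in (25) and (26) shows $R\le\bar R(\rho)$. This completes the proof of Theorem 7. ∎

**Remark 11.** The argument uses $e\to0$ and $\Lambda_1^{\rm mean}\to0$ only through
$$\limsup_n\Bigl(e+\sqrt{\Lambda_1^{\rm mean}}\Bigr)<1.$$
Suppose that $e\le\lambda$ and $\max_{s^n}I_\alpha(M\wedge Z_{s^n}(G),G)\le\delta$ for constants with $\lambda+\sqrt\delta<1$, and that $G$ takes subexponentially many values. Then the rate is still at most $(c+p\log3)/(1+\beta)$.

## IX. Discussion

Within the family of Sibson leakages with prescribed exponents, the case treated in [1] is the only one in which mean and maximal secrecy always have the same capacity. Lemma 8 accounts for the loss in the other cases. To keep the leakage of a $J'$-ary message at level $\delta$ for every realization, the sender spends about
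$$\beta\log J'+\log\frac1\delta+\log\log|\mathcal S|^n$$
bits of the original message on privately selecting a code. Theorem 4 shows that the first two terms are necessary in the worst case, and Theorem 6 does the same for the third. For a fixed channel, mutual information and slowly vanishing $\delta$, all three terms are $o(n)$.

Our results compare the two capacities without giving a formula for either on a general AVWC. They also leave open how large the gap can be for a fixed small number of states, since the channels that approach the lower bound in (2) use many states.

## Appendix A: Proof of Lemma 1

For $\alpha=1$, parts 1)–3) are standard. Part 5) holds because sampling preserves the expected output distribution and the expected conditional entropy, and entropy is concave.

Let $\alpha>1$. The quantity $m_\alpha(z)$ is a norm of the vector $(P_{Z|M}(z|j))_j$. Part 1) follows from the triangle inequality and part 2) from homogeneity. Part 3) follows from $P_Z(z)\le m_\alpha(z)\le J^\beta P_Z(z)$.

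For part 4), monotonicity in $\alpha$ gives
$$I\le I_\alpha=\beta^{-1}\log(1+\Lambda_\alpha)\le2\Lambda_\alpha/\beta,\qquad\Lambda_\alpha\le2^{I_\infty}-1=\Lambda_\infty.$$
The first chain with $\alpha=\infty$ also gives $\Lambda_1\le2\Lambda_\infty$.

For part 5), let $m'_\alpha$ be the power mean of the sampled channel. If $\alpha<\infty$, then $\mathbb E[m'_\alpha(z)^\alpha]=m_\alpha(z)^\alpha$, so $\mathbb E\,m'_\alpha(z)\le m_\alpha(z)$ by Jensen's inequality. If $\alpha=\infty$, then $m'_\infty(z)\le m_\infty(z)$ for every sample. ∎

## Appendix B: Proof of Theorem 6

Take the channel of Section V with $q=2$, $p=1$ and $N=400nd$.

For part 1), let $G=F$ be uniform on $[N]^n$ and send $X=M\in\mathbb F_2^n$. The receiver makes no error. Given $F$, the leakage equals the number of $i$ with $F_i\in s_i$. Its mean is $nd/N=1/400$ for every $s^n$.

For the upper bound in part 2), suppose $J^*\ge2$. Then (16) gives
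$$\frac9{10}\le\frac15+\frac12+\sqrt{\frac{2^n}{dJ^*}},$$
so $J^*\le25\cdot2^n/d$. This is impossible if $d\ge2^{n+4}$. In general, $|\mathcal S|\le(1200n)^d$ gives $\log d\ge\log\log|\mathcal S|-\log\log(1200n)$. Hence
$$\log J^*\le(n-\log\log|\mathcal S|)^++\log\log(1200n)+5,$$
which also holds if $J^*=1$.

For the lower bound, apply Lemma 8 with $\alpha=1$ to the code of part 1). Choose
$$L=\lceil100\,n\log|\mathcal S|\rceil,\qquad K=\lceil200(n+1)\theta\rceil,\qquad J'=\Bigl\lfloor\frac{2^n}{40K}\Bigr\rfloor.$$
Then $\theta/L\le1/20$ and $K=O(n^2\log|\mathcal S|)$. If $J'\ge1$, then $b\le n+1$, and (10) and (12) give $e\le1/10$ and $\Lambda_1^{\max}\le1/100$. Thus in all cases
$$J^*\ge\max\{1,J'\}\ge\max\Bigl\{1,\frac{2^n}{80K}\Bigr\}.$$
This gives $\log J^*\ge(n-\log\log|\mathcal S|)^+-O(\log n)$. ∎
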